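\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}
\title{\bf The Limits of Deterministic Guarantees for\\ Orthogonal Group Synchronization:\\ Tightness, Landscape and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In orthogonal group synchronization one estimates $n$ orthogonal $d\times d$ matrices from all their noisy pairwise products. Ling gave deterministic conditions on the noise $\Delta$ under which the semidefinite (SDP) relaxation of least squares is tight and its Burer--Monteiro factorization has no spurious local optima. We determine how far these conditions can be improved for $d\ge2$. Suppose that $\sqrt d\,\|\Delta\|$ and the block row sums of the noise against the signal are at most $\eta n$, with $\eta$ small. Then one term remains in Ling's condition. It is proportional to
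\[
\theta=\frac{1+\sqrt{d-1}}{2}\cdot\frac{\|\Delta\|\max_i\|\Delta_i\|}{n^{3/2}},
\]
where $\Delta_i$ is the $i$th block column. We prove that $\theta=1$ is a sharp worst-case threshold. If $\theta<1-O(\eta)$, the SDP is tight and the landscape is benign at every rank above $d$. For fixed $d$ and $\eps>0$, on instances with $\theta\le1+\eps$ and $\eta\le\eps$, least squares is NP-hard, sum-of-squares relaxations of degree $\Omega(n)$ can fail, and spurious local optima can occur at rank $\Omega(n)$. For fixed $d$, $\eta\to0$ and $\|\Delta\|\gg n^{3/4}$, the worst-case rank needed for a benign landscape is $(1+o(1))\,d\|\Delta\|^4/(4n^3)$. Finally, for Gaussian noise and $d\le n/\log^2n$, Ling's noise level $n^{1/4}d^{-3/4}$ is optimal in both $n$ and $d$ if tightness must hold for all incoherent signals at once, including those that depend on the noise.
\end{abstract}

\section{Introduction}

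Orthogonal group synchronization is the problem of estimating $G_1,\dots,G_n\in O(d)$ from the measurements
\[
A_{ij}=G_iG_j^\top+\Delta_{ij},\qquad 1\le i,j\le n.
\]
It arises in cryo-EM and computer vision. The least squares estimator is NP-hard to compute in general, so it is usually sought through a semidefinite program (SDP) or its low-rank Burer--Monteiro factorization \cite{BM03}.

Ling \cite[Theorem 3.1]{L20} proved that the SDP returns the least squares estimator whenever
\begin{equation}\label{eq:ling}
\frac{24d\|\Delta\|^2}{n}+4\sqrt{\frac dn}\,\|\Delta\|\max_i\|\Delta_i\|+\max_i\|\Delta_i^\top G\|+\|\Delta\|\le n .
\end{equation}
He also proved that a condition of the same form excludes spurious local optima at rank $p\ge2d+1$. For Gaussian noise of level $\sigma$ the second term is the bottleneck, and it requires $\sigma\lesssim n^{1/4}d^{-3/4}$. This term comes from a crude estimate, and it can be avoided when the noise is Gaussian and independent of the signal \cite{ZB18,L22}. But the appeal of \eqref{eq:ling} is that it assumes no noise model. This leads to two questions.
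\begin{itemize}
\item On the condition itself:
\begin{center}\emph{Is the second term needed, and can any efficient algorithm do without it?}\end{center}
\item On the Burer--Monteiro approach:
\begin{center}\emph{Once the condition fails, how large must the rank be for a benign landscape?}\end{center}
\end{itemize}
We answer both with sharp constants, in the regime where the other three terms of \eqref{eq:ling} are small compared with $n$.

\subsection{Related works and our contribution}

Deterministic tightness conditions of this kind go back to Bandeira, Boumal and Singer \cite{BBS17}, who obtained $\sigma\lesssim n^{1/4}$ for angular synchronization. The same exponent appears for orthogonal matrices in \cite{Z19,L20} and for the generalized power method in \cite{ZWS21}. McRae and Boumal \cite{MB23} treat general graphs with an assumption on $\|\Delta\|$ alone, which on the complete graph reads $\|\Delta\|\lesssim\sqrt{n/d}$. For Gaussian noise independent of the signal, leave-one-out arguments reach $\sigma\approx\sqrt n$ up to logarithms and powers of $d$ \cite{ZB18,L22}. All of these are sufficient conditions. We know of no earlier converse to the second term of \eqref{eq:ling}.

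For arbitrary costs with $d=1$, rank about $\sqrt{2n}$ generically gives a benign landscape \cite{BVB20}, and this is essentially optimal \cite{WW20}. Special costs have spurious local optima up to rank $n/2$ \cite{OSV22}. These examples are not required to be close to a noiseless instance. Another line of work assumes that the SDP is tight and bounds the necessary rank through the condition number of the dual certificate \cite{L23,RW24,L26}. The most recent result \cite{L26} covers $p\ge d+2$, and $p=d+1$ for $d\le3$. It also gives spurious second-order critical points at condition number $2p/(d+1)$. Such theorems do not decide when tightness holds, and they do not apply once it fails.

Our contribution has three parts. First, the coefficient $4\sqrt d$ in \eqref{eq:ling} can be lowered to $(1+\sqrt{d-1})/2$, a gain by a factor between $4\sqrt2$ and $8$. It can be lowered no further, for the SDP or, unless $\mathrm P=\mathrm{NP}$, for any polynomial-time algorithm. Second, beyond the threshold we find the asymptotically exact worst-case rank of the factorization for fixed $d$. Third, we show that the obstruction is present in exactly Gaussian noise if the signal may be chosen after the noise.

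Several ingredients are borrowed. The dual certificate framework is that of \cite{BBS17,L20}. Testing the Hessian on tangent projections of a common matrix appears in \cite{MTG20,MB23}, and the skew-symmetric linearization of the estimator underlies the risk formulas of \cite{GZ21}. Our paired nodes in Section~\ref{s:spurious} are related to the antipodal pairs of \cite{OSV22}. We use the theorems of Schaefer \cite{S78} and of Grigoriev and Laurent \cite{G01,La03} as black boxes.

\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the model and the three programs. Section~\ref{s:main} states and discusses the theorems, and Section~\ref{s:proofs} proves them.

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm or the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\skw(M)=(M-M^\top)/2$. A matrix $S$ with $nd$ rows is split into blocks $S_1,\dots,S_n$ of $d$ rows each. For the symmetric noise matrices $\Delta$ and $W$ we instead follow \cite{L20}: $\Delta_i$ is the $i$th block column. We set $Z^\top=[I_d,\dots,I_d]$. The constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ are absolute, while $O_d(\cdot)$ allows dependence on $d$. A matrix-valued $O(\cdot)$ is measured in operator norm.

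\section{Preliminaries}\label{s:prelim}

\subsection{The model of group synchronization}
Throughout, $d\ge2$. An \emph{instance} consists of $G\in O(d)^n\subset\RR^{nd\times d}$ and a symmetric matrix $A=GG^\top+\Delta$ with $\Delta_{ii}=0$. Least squares is equivalent to
\begin{equation}
\max\ \lag A,RR^\top\rag\quad\text{subject to}\quad R_i\in O(d). \tag{P}
\end{equation}
The three norms in \eqref{eq:ling} are
\[
L=\|\Delta\|,\qquad \rho=\max_i\|\Delta_i\|,\qquad \beta=\max_i\|\Delta_i^\top G\|.
\]
With $\omega=(1+\sqrt{d-1})/2$, define
\begin{equation}\label{eq:params}
\eta=\frac{\max\{\sqrt d\,L,\beta\}}{n},\qquad \theta=\frac{\omega L\rho}{n^{3/2}},\qquad K=\frac{dL^4}{4n^3}.
\end{equation}
For $\eta\le1$, the first, third and fourth terms of \eqref{eq:ling} are $O(\eta n)$. Conjugating $A$ by $\blkdiag(G_i)$ changes neither these parameters nor the structure of the programs. So we may take $G=Z$ when convenient.

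\subsection{Convex relaxation}
The semidefinite relaxation is
\begin{equation}
\max\ \lag A,X\rag\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=I_d. \tag{SDP}
\end{equation}
As in \cite[Theorem 3.1]{L20}, we call it \emph{tight} if its maximizer is unique and has rank $d$.

The sum-of-squares relaxation of even degree $D$ maximizes $\widetilde\E\lag A,RR^\top\rag$ over linear functionals $\widetilde\E$ on polynomials of degree at most $D$ in the entries of $R$. The functional must satisfy $\widetilde\E1=1$, be nonnegative on squares, and vanish on multiples of the entries of $R_iR_i^\top-I_d$ and $R_i^\top R_i-I_d$. For $D\ge2$ the matrix $\widetilde\E RR^\top$ is feasible for (SDP).

\subsection{Low-rank optimization}
Let $p>d$ and $\St(d,p)=\{Q\in\RR^{d\times p}:QQ^\top=I_d\}$. The Burer--Monteiro program is
\begin{equation}
\max\ \lag A,SS^\top\rag\quad\text{subject to}\quad S_i\in\St(d,p). \tag{BM}
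\end{equation}
A local maximizer is \emph{spurious} if some feasible point with the same $p$ has a larger value. A feasible $S$ is a \emph{second-order critical point} (SOCP) if there is a symmetric block-diagonal $\Lambda$ such that
\begin{equation}\label{eq:socp}
(\Lambda-A)S=0,\qquad \lag\Lambda-A,\dot S\dot S^\top\rag\ge0\quad\text{whenever }\dot S_iS_i^\top+S_i\dot S_i^\top=0\text{ for all }i.
\end{equation}
Every local maximizer is an SOCP. We use the following standard facts \cite{BVB20,L20}.

\begin{lemma}\label{lem:basic}
Let $S$ be an SOCP with $p>d$.
\begin{enumerate}
\item[(a)] $\Lambda_{ii}\succeq I_d$ for all $i$.
\item[(b)] If $\rank S<p$, then $\Lambda-A\succeq0$.
\item[(c)] If $\Lambda-A\succeq0$, then $SS^\top$ solves (SDP). If also $\dim\ker(\Lambda-A)=d$, then (SDP) is tight.
\end{enumerate}
\end{lemma}
Part (a) follows by testing \eqref{eq:socp} on a single block $uw^\top$ with $S_iw=0$. Part (b) follows by testing on $xw^\top$ with $Sw=0$. Part (c) is complementary slackness.

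\section{Main theorems}\label{s:main}

\subsection{The threshold for tightness and tractability}

\begin{theorem}[Below the threshold]\label{thm:below}
There is an absolute constant $C_0$ such that (SDP) is tight whenever
\[
\theta+C_0\eta<1 .
\]
In that case, for every $p\ge d+1$ and every SOCP $S$ of (BM), the matrix $SS^\top$ is the solution of (SDP).
\end{theorem}

The proof shows that the nonzero eigenvalues of $\Lambda-A$ are at least $g=(1-\theta-C_0\eta)n$. Let $RR^\top$ be the solution and let $X=SS^\top$ be feasible and within $\delta$ of the optimal value. Then $S=RF+E$ for some $F$ and $E$ with $\|E\|_F^2\le\delta/g$, and hence $\|X_{i1}-R_iR_1^\top\|\le2\sqrt{\delta/g}$. So with any fixed slack in the condition, the estimator can be computed blockwise to any accuracy in polynomial time. All of this breaks down just above $\theta=1$.

\begin{theorem}[Above the threshold]\label{thm:above}
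Fix $d\ge2$ and $\eps>0$, and consider the instances with
\[
\theta\le1+\eps,\qquad\eta\le\eps .
\]
There are $c_1>0$ and $n_1$, depending on $d$ and $\eps$, such that the following hold.
\begin{enumerate}
\item[(a)] Given the rational data matrix $A$ of such an instance, it is NP-hard to find $\widetilde R$ with $\max_i\|\widetilde R_i-R_i\|<1$ for some maximizer $R$ of (P). This remains true under the further promise $L\le n^{3/4+\eps}$.
\item[(b)] For each $n\ge n_1$ there is such an instance on which (SDP), and every sum-of-squares relaxation of degree at most $c_1n$, has a strictly larger value than (P).
\item[(c)] For each $n\ge n_1$ and each $p$ with $d+1\le p\le c_1n$, there is such an instance on which (BM) has a spurious local maximizer.
\end{enumerate}
\end{theorem}

The mechanism has two steps. The noise first rotates most blocks of the estimator slightly away from the truth. A few rows of $\Delta$ are aligned with these rotations, and the resulting second-order effect cancels the signal in one coordinate of each of those nodes. The signs of these coordinates are then free to encode a combinatorial problem.

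This needs both rotations and reflections. For $d=1$ there is no such threshold, since $\beta+L<n$ already certifies $G$ itself. We make no hardness claim for least squares over $SO(d)$.

\subsection{The rank of the Burer--Monteiro factorization}

The next theorem makes no assumption on $\theta$ and does not require tightness.

\begin{theorem}[Rank versus noise]\label{thm:rank}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ such that, if $C_0\eta\le1$ and $p\ge d+1$, every SOCP $S$ satisfies
\[
\rank S\le d+(1+C_0\eta)K .
\]
If also $p\ge d+(1+C_0\eta)K$, then $SS^\top$ solves (SDP).
\item[(b)] Fix $d\ge2$ and let $n^{3/4}\ll L_n\ll n$. There are instances with $L\le L_n$ and $\beta=O_d(L_n)$ on which (BM) has a spurious local maximizer for some
\[
p=(1-o(1))\frac{dL_n^4}{4n^3}.
\]
\end{enumerate}
\end{theorem}

Fix $d$ and consider all instances with $L\le L_n$ and $\beta\le\beta_n$, where $n^{3/4}\ll L_n\ll\beta_n\ll n$. By the theorem, the least rank from which on none of them has a spurious local maximizer is $(1+o(1))\,dL_n^4/(4n^3)$.

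\subsection{Tightness under Gaussian noise}

Let $\Delta=\sigma W$, where $W$ is symmetric, $W_{ii}=0$, and the blocks above the diagonal have independent standard normal entries. Put $b_n=\sqrt{nd(d+\log n)}$. Call a signal $G$ \emph{incoherent} if
\[
\max_i\|W_i^\top G\|\le C_1b_n,
\]
where $C_1$ is a sufficiently large absolute constant. A signal independent of $W$ is incoherent with high probability. Since \eqref{eq:ling} is deterministic, it covers all incoherent signals at once.

\begin{theorem}[The uniform Gaussian threshold]\label{thm:gauss}
There are absolute constants $c,C>0$ such that for $2\le d\le n/\log^2n$, with probability tending to one as $n\to\infty$, the matrix $W$ has both of these properties.
\begin{enumerate}
\item[(a)] If $\sigma\le c\,n^{1/4}d^{-3/4}$, then (SDP) is tight for every incoherent $G$.
\item[(b)] If $C\,n^{1/4}d^{-3/4}\le\sigma\le c\,n/b_n$, then for some incoherent $G$, (SDP) has a maximizer of rank greater than $d$.
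\end{enumerate}
\end{theorem}

Part (a) is what the proof of \cite[Theorem 3.2]{L20} gives. The new statement is (b), whose range of $\sigma$ is nonempty for large $n$. Thus no argument that uses the signal only through its incoherence can improve either exponent in $n^{1/4}d^{-3/4}$. The signal in (b) depends on $W$, so there is no conflict with \cite{L22}.

\section{Proofs}\label{s:proofs}

\subsection{The roadmap of the proof}

The argument has four steps.
\begin{enumerate}
\item[(a)] We expand the multiplier $\Lambda$ of an arbitrary SOCP to second order in the noise (Proposition~\ref{prop:expand}). This gives all the positive results.
\item[(b)] We build instances in which the second-order term frees $k$ coordinates exactly (Proposition~\ref{prop:hide}).
\item[(c)] We perturb these instances to create spurious local maximizers (Proposition~\ref{prop:spurious}).
\item[(d)] For Gaussian noise we steer the second-order term through the choice of $G$, and apply a fixed point theorem (Section~\ref{s:gauss}).
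\end{enumerate}
We state the three propositions, deduce the deterministic theorems, and then prove the propositions.

When $G=Z$, define $H,\Omega\in\RR^{nd\times d}$ and $\ell$ by
\[
H=\frac1n\Delta Z,\qquad \Omega_i=\skw(H_i),\qquad \ell=L\sqrt{d/n}\le\eta\sqrt n .
\]

\begin{proposition}[Expansion of the multiplier]\label{prop:expand}
Let $G=Z$. Then $\|\Omega\|_F\le\ell$ and $\|\Omega\|\le\omega L/\sqrt n$. Suppose also that $\eta\le10^{-3}$, and let $S$ be an SOCP with $p>d$. Then $Z^\top S/n=\Sigma Q$ with $Q\in\St(d,p)$, $0\prec\Sigma\preceq I_d$ and $\|\Sigma-I_d\|\lesssim\eta$. Moreover, there is $\Gamma\in\RR^{nd\times d}$ with $\|\Gamma\|_F\lesssim\eta\ell$ such that
\begin{equation}\label{eq:expand}
\Lambda_{ii}S_iQ^\top=nI_d+\Delta_i^\top(\Omega+\Gamma)+O(\eta n),\qquad1\le i\le n.
\end{equation}
\end{proposition}

For the examples, let $r\in\{1,2\}$, $0<t\le1/4$ and $n\ge8d$. Let $k$ be a positive multiple of $r$ with
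\begin{equation}\label{eq:k}
k\le2t^4n .
\end{equation}
Give each node $l\le k$ a label $a_l\in\{1,\dots,r\}$, using each label $k/r$ times. Call $s\in\RR^k$ \emph{balanced} if it sums to zero over the nodes of each label. Let $U\in\RR^{nd\times k}$ have $l$th column equal to $e_{a_l}$ in block $l$ and zero elsewhere. Put $Z_0=(I-UU^\top)Z$.

\begin{proposition}[Freeing $k$ coordinates]\label{prop:hide}
For every $k\times k$ matrix $B$ with $0\preceq B\preceq I$ there are an instance $(A,G)$ and a matrix $\Xi\succeq0$ with the following properties.
\begin{enumerate}
\item[(i)] The off-diagonal blocks of $\Xi$ are those of $-A$, and
\[
\ker\Xi=\{Z_0y+Us:\ y\in\RR^d,\ s\text{ balanced},\ Bs=0\}.
\]
\item[(ii)] Both $L$ and $\beta$ are $O_d(tn)$.
\item[(iii)] If $r=1$, then $\theta\le1+O_d\big(t+t^{-2}\sqrt{k/n}\big)$.
\item[(iv)] If $r=2$, then $L\le\max\{2tn/\sqrt d,\ \sqrt{kn}/t\}+O_d(t^2n)$.
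\end{enumerate}
If $t$ and $B$ are rational, then $A$ is rational and computable in polynomial time.
\end{proposition}

By (i), $\lag A,X\rag+\lag\Xi,X\rag$ is constant over all feasible $X$. So each of our programs amounts to minimizing $\lag\Xi,X\rag$.

\begin{proposition}[Spurious local maximizers]\label{prop:spurious}
In Proposition~\ref{prop:hide}, let $B=0$, let $k/r$ be even, and let $r\le p-d\le k-8r$. Then there are data matrices arbitrarily close to $A$ for which (BM) has a spurious local maximizer.
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:below}]
Take $G=Z$ and $C_0\ge10^3$, and let $S$ be an SOCP. One exists because (BM) attains its maximum. Since $\omega\ge\sqrt d/2$, we have $\rho\ell\le2\theta n\le2n$. For a unit vector $u$, \eqref{eq:expand} gives
\[
\|u^\top\Lambda_{ii}\|\ge\|u^\top\Lambda_{ii}S_iQ^\top\|\ge n-\rho\|\Omega\|-C\eta\rho\ell-C\eta n\ge(1-\theta-3C\eta)n .
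\]
As $\Lambda_{ii}\succeq0$ and $L\le\eta n$, it follows that $\Lambda-\Delta\succeq gI$, where $g=(1-\theta-C_0\eta)n>0$ and $C_0$ is large enough.

Now $\Lambda-A=\Lambda-\Delta-ZZ^\top$ has at most $d$ eigenvalues below $g$. Its kernel contains the range of $S$, which has dimension at least $d$. Hence $\Lambda-A\succeq0$ with kernel of dimension exactly $d$, and Lemma~\ref{lem:basic}(c) applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:above}]
We use Proposition~\ref{prop:hide} with $r=1$. For $x\in\RR^k$ let $R(x)=Z_0+Uxe_1^\top$. Its blocks are $\operatorname{diag}(x_l,1,\dots,1)$ for $l\le k$ and $I_d$ otherwise. For $R\in O(d)^n$ we claim that
\begin{equation}\label{eq:zeros}
\lag\Xi,RR^\top\rag=0\iff R=R(x)O\ \text{ with }O\in O(d),\ x\in\{\pm1\}^k\text{ balanced},\ Bx=0 .
\end{equation}
Indeed, by (i) the left side says that $R=Z_0O+Us$, where the columns of $s$ are balanced and annihilated by $B$. Here $O=R_n$ is orthogonal. The $l$th row of $s$ must complete the last $d-1$ rows of $O$ to an orthonormal basis, so it equals $\pm e_1^\top O$.

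(a) We reduce from \textsc{One-in-Three 3SAT}. This problem asks for an assignment that makes exactly one literal true in each clause of three literals, and it is NP-complete \cite{S78}. Introduce a sign for each variable and for its negation, and one more pair $x_0,\bar x_0$. Let $k$ be the total number of signs. Impose $x+\bar x=0$ for each pair, and $x'+x''+x'''+x_0=0$ for each clause with literals $x',x'',x'''$.

Write this system as $Nx=0$. It has a solution in $\{\pm1\}^k$ exactly when the formula is a yes-instance, and all its solutions are balanced. Choose
\[
B=N^\top N/\|N\|_F^2,\qquad t=k^{-h},\qquad n=k^{4h+3},
\]
where $h$ is a fixed positive integer with $(3h+3)/(4h+3)<3/4+\eps$. Then \eqref{eq:k} holds, and
\[
\theta\le1+O_d(1/k),\qquad\eta=O_d(1/k),\qquad L=O_d(k^{3h+3}).
\]
Adding unused variables makes $k$ large, so all the promises hold.

If $\|\widetilde R_i-R_i\|<1$, then $\det\widetilde R_i$ has the same sign as $\det R_i$. For a yes-instance, \eqref{eq:zeros} therefore shows that the signs of $\det\widetilde R_l\det\widetilde R_n$, $l\le k$, solve $Nx=0$. Checking this system decides the formula.

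(b) Fix $t=t(d,\eps)$ so small that $k\le t^6n$ implies $\theta\le1+\eps/2$ and $\eta\le\eps/2$. Take $B=0$ and let $k$ be the largest odd integer at most $t^6n$. No sign vector is balanced. By \eqref{eq:zeros} and compactness, the minimum of $\lag\Xi,RR^\top\rag$ over $O(d)^n$ is positive.

Grigoriev and Laurent \cite{G01,La03} proved the following for odd $k\ge3$. There is a linear functional $\widetilde\E$ on polynomials in $x$ of degree at most $k-1$ that is nonnegative on squares, vanishes on multiples of each $x_l^2-1$, and satisfies $\widetilde\E1=1$ and $\widetilde\E(\sum_lx_l)^2=0$.

The affine substitution $R=R(x)$ turns this functional into a feasible point of our relaxation of degree $k-1$. By (i), the polynomial $\lag\Xi,R(x)R(x)^\top\rag$ is a constant multiple of $(\sum_lx_l)^2$. So it receives the value zero, and the relaxation is strictly better than (P). The same then holds for all lower degrees and for (SDP).

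(c) Keep this $t$, let $k$ be the largest even integer at most $t^6n$, and apply Proposition~\ref{prop:spurious}. With $G$ fixed, $\theta$ and $\eta$ are continuous in $A$, so the perturbed instance still satisfies the required bounds.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rank}]
(a) Take $G=Z$ and let $k$ be the number of eigenvalues of $\Lambda$ that are at most $L$. The form $\Lambda-\Delta$ is positive definite on the span of the other eigenvectors. Hence $\Lambda-A$ has at most $d+k$ nonpositive eigenvalues, and $\rank S\le d+k$.

Suppose $p\ge d+k$. If $\rank S=p$, all these eigenvalues are zero. If $\rank S<p$, Lemma~\ref{lem:basic}(b) applies. In both cases $\Lambda-A\succeq0$. It remains to show that $k\le(1+C_0\eta)K$.

Let $Y\in\RR^{nd\times k}$ consist of orthonormal eigenvectors for these $k$ eigenvalues, each supported on a single block. By \eqref{eq:expand}, every row of $Y^\top\Delta(\Omega+\Gamma)$ has norm at least $(1-C\eta)n$. Therefore
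\begin{equation}\label{eq:count}
(1-C\eta)\,n\sqrt k\le\|Y^\top\Delta\Omega\|_F+C\eta L\ell .
\end{equation}
The right side is $O(L\ell)=O(\eta^2n^{3/2})$, so $\sqrt{k/n}\lesssim\eta$. Since $\|Y^\top Z\|_F=\sqrt k$, we get $\|[Y,Z/\sqrt n]\|^2\le1+\sqrt{k/n}\le1+C\eta$. With $\xi=\|\Omega\|_F^2$, this yields
\[
\|Y^\top\Delta\Omega\|_F^2+\frac1n\|Z^\top\Delta\Omega\|_F^2\le(1+C\eta)L^2\xi .
\]
We have $Z^\top\Delta\Omega=nH^\top\Omega$ and $\Tr(H^\top\Omega)=\xi$. So the second term on the left is at least $n\xi^2/d$, and
\[
\|Y^\top\Delta\Omega\|_F^2\le(1+C\eta)L^2\xi-\frac{n\xi^2}{d}\le(1+C\eta)^2\frac{dL^4}{4n}=(1+C\eta)^2n^2K .
\]
Substituting this and $L\ell=2n\sqrt K$ into \eqref{eq:count} finishes the proof.

(b) Put $t_0=\sqrt d\,L_n/(2n)$ and $t=t_0(1-\sqrt{t_0})$. Let $k$ be the largest multiple of $4$ at most $4t^4n/d$. Then \eqref{eq:k} holds and
\[
k=(1-o(1))\frac{dL_n^4}{4n^3}\to\infty .
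\]
Proposition~\ref{prop:hide} with $r=2$ and $B=0$ gives $\beta=O_d(L_n)$ and $L\le(2tn/\sqrt d)(1+O_d(t))<L_n$ for large $n$. Now apply Proposition~\ref{prop:spurious} with $p=d+k-16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}}

We start with a standard perturbation bound for the polar factor (compare \cite{Li95}).

\begin{lemma}\label{lem:polar}
Let $Q,Q'\in\St(d,p)$, $\Sigma\succeq sI_d$ with $s>0$, and $\Sigma'\succeq0$. Then
\[
\|Q'-Q\|_F\le\frac2s\|\Sigma'Q'-\Sigma Q\|_F .
\]
\end{lemma}
\begin{proof}
Expanding both sides gives
\[
\lag\Sigma'Q'-\Sigma Q,\,Q'-Q\rag=\tfrac12\lag\Sigma+\Sigma',(Q'-Q)(Q'-Q)^\top\rag .
\]
The right side is at least $\frac s2\|Q'-Q\|_F^2$. Apply Cauchy--Schwarz on the left.
\end{proof}

For an SOCP $S$ put $M=Z^\top S/n$ and $E=\Delta S/n$. Then
\begin{equation}\label{eq:first}
\Lambda_{ii}S_i=n(M+E_i),\qquad\|E\|_F\le\ell .
\end{equation}

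\begin{lemma}\label{lem:mean}
If $\eta\le10^{-3}$ and $p>d$, then the $d$th singular value $s$ of $M$ is at least $1/40$.
\end{lemma}
\begin{proof}
Choose a unit vector $u$ with $\|u^\top M\|=s$. Since $p>d$, there are orthonormal $w_1,w_2\in\RR^p$ with $\|Mw_1\|,\|Mw_2\|\le s$. For $w\in\{w_1,w_2\}$, the orthogonal projection of $uw^\top$ onto the tangent space at $S_i$ is
\[
\dot S_i=u\big(w-\tfrac12S_i^\top S_iw\big)^\top-\tfrac12(S_iw)(S_i^\top u)^\top .
\]
It satisfies
\[
\|\dot S_i\|_F^2=1-\tfrac12\|S_iw\|^2-\tfrac12(u^\top S_iw)^2 .
\]
Because $(u^\top S_iw_1)^2+(u^\top S_iw_2)^2\le1$, one of the two choices of $w$ has $n/4\le\|\dot S\|_F^2\le n$. For this choice, $\|Z^\top\dot S\|_F\ge\lag uw^\top,\sum_i\dot S_i\rag=\|\dot S\|_F^2$. Hence
\[
\lag A,\dot S\dot S^\top\rag\ge n^2/16-Ln .
\]
By \eqref{eq:first}, both $u^\top\Lambda_{ii}u$ and $(S_iw)^\top\Lambda_{ii}S_iw$ are at most $n(s+\|E_i\|_F)$. The formula for $\dot S_i$ then gives $\|\Lambda_{ii}^{1/2}\dot S_i\|_F^2\le\frac94n(s+\|E_i\|_F)$. Summing over $i$ and using \eqref{eq:socp}, we obtain $\frac94(s+\eta)\ge\frac1{16}-\eta$. This implies $s\ge1/40$.
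\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:expand}]
{\bf Step one: the norms of $\Omega$.} We have $\|H\|\le L/\sqrt n$ and $\|\Omega\|_F\le\|H\|_F\le\ell$. Complete a unit vector $v$ to an orthonormal basis $v,v_2,\dots,v_d$, and let $\Pi=I_d-vv^\top$. Since $\Omega_iv\perp v$, we have $2\Omega_iv=\Pi H_iv-\Pi H_i^\top v$. Also
\[
\sum_i\|\Pi H_iv\|^2\le\|H\|^2,\qquad
\sum_i\|\Pi H_i^\top v\|^2=\sum_{b=2}^d\sum_i(v^\top H_iv_b)^2\le(d-1)\|H\|^2 .
\]
Thus $\|\Omega v\|\le\omega\|H\|$.

{\bf Step two: proximity.} Write $M=\Sigma Q$ with $\Sigma=(MM^\top)^{1/2}$. Lemma~\ref{lem:mean} gives $I_d/40\preceq\Sigma\preceq I_d$. Let $D=S-ZQ$. Applying Lemma~\ref{lem:polar} to \eqref{eq:first} in each block yields $\|D\|_F\le80\ell$. It follows that
\[
\|M-Q\|_F=\|I_d-\Sigma\|_F\le\Tr(I_d-\Sigma)=\frac{\|D\|_F^2}{2n}\lesssim\frac{\eta\ell}{\sqrt n}\le\eta^2 .
\]

{\bf Step three: linearization.} Let $H_i'=H_i-\Omega_i$ be the symmetric part of $H_i$. Since $\|H_i\|\le\eta$,
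\[
\|(I_d+H_i')e^{\Omega_i}-I_d-H_i\|_F\le2\eta\|H_i\|_F .
\]
So \eqref{eq:first} can be written as
\[
\frac1n\Lambda_{ii}S_i=M+H_iQ+\frac1n(\Delta D)_i=(I_d+H_i')\,e^{\Omega_i}Q+E_i',
\]
where
\[
\|E'\|_F\le\sqrt n\,\|M-Q\|_F+\frac Ln\|D\|_F+2\eta\ell\lesssim\eta\ell .
\]
Lemma~\ref{lem:polar} gives $\|S_i-e^{\Omega_i}Q\|_F\le4\|E_i'\|_F$. Also $\|e^{\Omega_i}-I_d-\Omega_i\|_F\le\eta\|\Omega_i\|_F$. Hence $\Gamma=SQ^\top-Z-\Omega$ satisfies $\|\Gamma\|_F\lesssim\eta\ell$. Finally, multiplying \eqref{eq:first} by $Q^\top$ gives
\[
\Lambda_{ii}S_iQ^\top=n\Sigma+\Delta_i^\top Z+\Delta_i^\top(\Omega+\Gamma),
\]
which is \eqref{eq:expand}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}

In this subsection all implied constants may depend on $d$.

\begin{proof}
{\bf Step one: the construction.} Choose a number $\lambda\in[0,1]$ and a list of ordered pairs $(a,b)$ with $a\ne b$, as follows.
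\begin{itemize}
\item If $r=1$, the list is $(1,2),\dots,(1,d)$, and $\lambda=t\lfloor(1-1/\omega)/t\rfloor$.
\item If $r=2$, the list contains $(1,2)$ and $(2,1)$ twice each, and $(1,b)$ and $(2,b)$ once each for $3\le b\le d$. Here $\lambda=1$. Each value of $a$ occurs $d$ times, and each value of $b$ occurs twice.
\end{itemize}
Let $m$ be the largest integer at most $n-k$ that is a multiple of twice the length of the list. Give $m$ of the nodes $j>k$ a pair $(a_j,b_j)$ and a sign $\epsilon_j$, using each list entry with each sign equally often. The remaining $O(1)$ nodes $j>k$ get $\epsilon_j=0$ and any pair.

For $l\le k$ set $G_l=I_d$ and $P_l=I_d-e_{a_l}e_{a_l}^\top$. For $j>k$, writing $(a,b)=(a_j,b_j)$, set
\begin{align*}
G_j&=\exp\big(t\epsilon_j(e_be_a^\top-e_ae_b^\top)\big),\\
P_j&=I_d+\lambda t\epsilon_j(e_be_a^\top+e_ae_b^\top)+\frac1{n-k}\sum_{l\le k}e_{a_l}e_{a_l}^\top .
\end{align*}
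Then $\sum_iP_i=nI_d$, and $P_j\succeq\frac34I_d$ for $j>k$.

Let the $l$th column of $V\in\RR^{nd\times k}$ equal $(r/t)\epsilon_je_{b_j}$ in each block $j>k$ with $a_j=a_l$, and zero elsewhere. Columns with the same label coincide, and columns with different labels are orthogonal. Thus
\[
Z^\top V=0,\qquad U^\top V=0,\qquad\|V\|=\sqrt{km}/t,
\]
and $Vs=0$ exactly when $s$ is balanced. Stack the $P_i$ into $P\in\RR^{nd\times d}$ and define
\begin{equation}\label{eq:A}
\widetilde A=PP^\top+UV^\top+VU^\top-U\Big(\frac2nV^\top V+B\Big)U^\top,\qquad\Xi=n\blkdiag(P_i)-\widetilde A .
\end{equation}
Let $A$ be $\widetilde A$ with its diagonal blocks replaced by $I_d$. The claim about rationality is clear, since $A$ does not involve $G$.

{\bf Step two: the kernel.} For $x\in\RR^{nd}$ put $y=P^\top x/n$, $\zeta=x-Zy$ and $s=U^\top x$. Using $\sum_iP_i=nI_d$ and $Z^\top V=0$, we find
\[
x^\top\Xi x=n\sum_i\zeta_i^\top P_i\zeta_i-2\lag Vs,\zeta\rag+\frac2n\|Vs\|^2+s^\top Bs .
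\]
Let $\zeta'$ be the part of $\zeta$ in the blocks $j>k$, on which $Vs$ is supported. Then
\[
x^\top\Xi x\ge n\sum_{l\le k}\zeta_l^\top P_l\zeta_l+\Big(\frac{3n}4\|\zeta'\|^2-2\|\zeta'\|\|Vs\|+\frac2n\|Vs\|^2\Big)+s^\top Bs .
\]
The bracket is a positive definite form in $\|\zeta'\|$ and $\|Vs\|$, so $\Xi\succeq0$.

If $x^\top\Xi x=0$, then $Vs=0$, $Bs=0$, and $\zeta$ lies in the range of $U$. Hence $x=Z_0y+Us$. Conversely, $P^\top U=0$ shows that any vector $x=Z_0y+Us$ has $P^\top x/n=y$ and $\zeta$ in the range of $U$. So $x^\top\Xi x=0$ when $Vs=0$ and $Bs=0$. This proves (i).

{\bf Step three: the rows of $\Delta=A-GG^\top$.} By \eqref{eq:k},
\[
k/t^2=O(t^2n),\qquad\sqrt k/t^2=O(\sqrt n),\qquad m=n-O(t^4n).
\]
The $k\times k$ matrix in the last term of $\widetilde A$ has entries $O(t^{-2})$. Each diagonal block of $A-\widetilde A$ is also $O(t^{-2})$. Together these two terms contribute $O(t^2n)$ to $L$ and $\beta$, and $O(\sqrt n)$ to $\rho$. It remains to consider $PP^\top-GG^\top+UV^\top+VU^\top$.

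Both $P$ and $G$ equal $Z+O(t\sqrt n)$, so $P^\top G=nI_d+O(tn)$. For $j>k$ we get
\[
\Delta_j^\top G=n(P_j-G_j)+O(k/t)+O(tn)=O(tn).
\]
For $\epsilon_j\ne0$ we have $\epsilon_je_{b_j}^\top G_j=\sin t\;e_{a_j}^\top+\epsilon_j\cos t\;e_{b_j}^\top$. The signs cancel in the sum over $j$, so the $l$th row of $V^\top G$ is $m\frac{\sin t}{t}e_{a_l}^\top$. For $l\le k$ this gives
\[
\Delta_l^\top G=\Big(m\frac{\sin t}t-n\Big)e_{a_l}e_{a_l}^\top+O(tn)=O(tn).
\]
Hence $\beta=O(tn)$.

The block rows of $PP^\top-GG^\top$ have norm $O(\sqrt n)$, and those of $VU^\top$ have norm $O(\sqrt k/t)=O(\sqrt n)$. For $r=1$ the block rows of $UV^\top$ have norm at most $\sqrt m/t$. So in that case
\begin{equation}\label{eq:rho}
\rho\le\frac{\sqrt n}{t}\,(1+O(t)).
\end{equation}

{\bf Step four: the operator norm.} Define $T\in\RR^{nd\times d}$ by $T_l=0$ for $l\le k$ and
\[
T_j=\epsilon_j\big((\lambda-1)e_{b_j}e_{a_j}^\top+(\lambda+1)e_{a_j}e_{b_j}^\top\big),\qquad j>k .
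\]
Then $P-G=tT+O(t^2\sqrt n)$, and therefore
\[
\Delta=J_1J_2^\top+J_2J_1^\top+O(t^2n),\qquad J_1=[Z/\sqrt n,\ U],\qquad J_2=[t\sqrt n\,T,\ V].
\]
We have $J_1^\top J_2=0$, so the first two terms together have norm $\|J_1J_2^\top\|$. Also $\|J_1\|^2\le1+\sqrt{k/n}=1+O(t^2)$ and $\|J_2\|=O(tn)$. Thus $L\le\|J_2\|+O(t^2n)$, which completes (ii).

If $r=1$, then
\[
T^\top T=m\Big((1-\lambda)^2e_1e_1^\top+\frac{(1+\lambda)^2}{d-1}(I_d-e_1e_1^\top)\Big)=\frac m{\omega^2}I_d+O(tm).
\]
So $L\le tn/\omega+\sqrt{kn}/t+O(t^2n)$. Together with \eqref{eq:rho}, this gives (iii).

If $r=2$, then $T_j=2\epsilon_je_{a_j}e_{b_j}^\top$. So $T^\top T=(4m/d)I_d$, and $T^\top V=0$ because $a_j\ne b_j$. Hence $\|J_2\|\le\max\{2tn/\sqrt d,\ \sqrt{kn}/t\}$, which gives (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spurious}}\label{s:spurious}

\begin{proof}
{\bf Step one: two feasible points.} Write $q=p-d$ as a sum of $r$ integers $q_a\in[1,k/r-8]$, and split $\RR^q$ into orthogonal subspaces of these dimensions. To the nodes $l\le k$ with label $a$ we assign unit vectors $s_l$ that span the $a$th subspace and sum to zero.

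To do so, take the $q_a+1$ vertices of a regular simplex and four vectors $e,e,-e,-e$. At least three nodes remain. Fill them with antipodal pairs and, if their number is odd, one planar equilateral triple. In the odd case $q_a$ is even, so the triple fits.

Next choose a balanced $x\in\{\pm1\}^k$ that takes opposite signs on two nodes with the same $s_l$. Let $s\in\RR^{k\times q}$ have rows $s_l^\top$. Then $[s,x]$ has rank $q+1$ and balanced columns.

Choose $q+1$ disjoint pairs of nodes $j>k$, which is possible by \eqref{eq:k}. Attach to these pairs the vectors $e_1,\dots,e_q,-e_1$ of $\RR^q$. For small $\tau\ge0$, we modify $Z_0$, $Us$ and $Ux$ on each pair, with attached vector $y$, as follows.
\begin{itemize}
\item In $Z_0$, replace both blocks by $\operatorname{diag}(\sqrt{1-\tau^2},1,\dots,1)$. Call the result $Z_\tau$.
\item In $Us$, replace both blocks by $\tau e_1y^\top$. Call the result $Y_\tau$.
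\item In $Ux$, replace the two blocks by $\tau e_1$ and $-\tau e_1$. Call the result $w$.
\end{itemize}
Both $S=[Z_\tau,Y_\tau]$ and $S'=[Z_\tau,w,0]$ are feasible for (BM).

{\bf Step two: the perturbed data.} At $\tau=0$ the matrix $[S,w]$ has full column rank, and its range lies in $\ker\Xi$. Hence the orthogonal projector $\Pi_\tau$ onto the complement of its range is continuous at $\tau=0$, and $\Pi_0\Xi\Pi_0=\Xi$.

Let $w_*$ be the vector in the range of $[S,w]$ with $S^\top w_*=0$ and $w^\top w_*=1$. For small $\tau>0$ and $0<\mu\le\tau/\|w_*\|^2$ put
\[
\Xi'=\Pi_\tau(\Xi+\tau I)\Pi_\tau-\mu\,w_*w_*^\top .
\]
Let $A'$ have identity diagonal blocks and the off-diagonal blocks of $-\Xi'$. Then $A'\to A$ as $\tau\to0$, and (BM) for $A'$ amounts to minimizing the form defined by $\Xi'$. We have
\[
\lag\Xi',SS^\top\rag=0,\qquad\lag\Xi',S'S'^\top\rag=-\mu<0 .
\]
So $S$ is not a global maximizer.

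{\bf Step three: local optimality.} Fix $\tau>0$. Write a feasible point near $S$ as $\widehat S=SF+wz^\top+E$ with $\Pi_\tau E=E$. Then $(F,z,E)$ is near $(I_p,0,0)$, and
\begin{equation}\label{eq:local}
\lag\Xi',\widehat S\widehat S^\top\rag\ge\tau\|E\|_F^2-\mu\|z\|^2 .
\end{equation}
On a pair $j,j'$, the blocks of $\widehat S$ are $S_jF+\tau e_1z^\top+E_j$ and $S_jF-\tau e_1z^\top+E_{j'}$. Subtracting their orthonormality constraints gives
\[
2\tau\big(e_1(S_jFz)^\top+(S_jFz)e_1^\top\big)=O(\|E\|_F).
\]
Thus $\|S_jFz\|=O(\|E\|_F/\tau)$ for every pair.

The rows of the paired blocks $S_j$ span $\RR^p$, and $F$ is close to $I_p$. So $\|z\|\le\kappa\|E\|_F$ in a neighborhood of $S$, where neither $\kappa$ nor the neighborhood depends on $\mu$. If also $\mu\le\tau/\kappa^2$, then the right side of \eqref{eq:local} is nonnegative there. Hence $S$ is a local maximizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{s:gauss}

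Split $\{2,\dots,n\}$ into sets $\cI$ and $\cJ$, each of size at least $n/3$, and put $y_i=W_{i1}e_1$. By standard Gaussian norm and concentration bounds \cite{V18}, the following hold with probability tending to one:
\begin{equation}\label{eq:events}
\begin{gathered}
\|W\|\le3\sqrt{nd},\qquad\max_i\sum_j\|W_{ij}\|^2\lesssim nd,\\
\max_i\|y_i\|\lesssim\sqrt{d+\log n},\qquad\frac n4I_d\preceq\sum_{i\in\cI}y_iy_i^\top\preceq2nI_d .
\end{gathered}
\end{equation}
Let $\tau>0$ be a small absolute constant. For $v$ in the closed unit ball $\mathcal B$ of $\RR^d$, define a signal $G=G(v)$ by $G_i=I_d$ for $i\notin\cJ$ and
\[
G_j=e^{\tau\Theta_j},\qquad\Theta_j=\frac1{\sqrt{nd}}\sum_{i\in\cI}\skw(W_{ji}vy_i^\top),\qquad j\in\cJ .
\]

\begin{lemma}\label{lem:steer}
With probability tending to one, $G(v)$ is incoherent for all $v\in\mathcal B$, and
\[
\Psi(v):=\sum_{i\ge2}\sum_{j=1}^ny_i^\top G_i\skw(G_i^\top W_{ij}G_j)\,v\le-c_2(nd)^{3/2}\qquad\text{whenever }\|v\|=1,
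\]
where $c_2>0$ is absolute.
\end{lemma}

\begin{proof}
On the event \eqref{eq:events}, both $W_i^\top G(v)$ and $\Psi(v)$ are $O(n^{10})$-Lipschitz in $v$. So it is enough to treat $n^{-20}$-nets of the ball and of the sphere. These have $e^{O(d\log n)}=e^{o(n)}$ points.

{\bf Incoherence.} We use a leave-one-out step, as in \cite{ZB18}. Fix $v$ and $i$. Let $G^{(i)}$ be defined like $G$, but with the $i$th summand omitted from every $\Theta_j$. In particular $G^{(i)}=G$ for $i\notin\cI$. Then $G^{(i)}$ is independent of $(W_{ij})_{j\in\cJ}$.

Consequently each of $\sum_{j\in\cJ}W_{ij}G_j^{(i)}$ and $\sum_{j\notin\cJ}W_{ij}$ has independent centered Gaussian entries of variance at most $n$. By a union bound over $i$ and the net, all these matrices have norm $O(\sqrt{nd\log n})$ with probability tending to one.

The exponential is $1$-Lipschitz on skew-symmetric matrices. So for $i\in\cI$, \eqref{eq:events} gives
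\[
\Big\|\sum_{j\in\cJ}W_{ij}(G_j-G_j^{(i)})\Big\|\le\frac{\tau\|y_i\|}{\sqrt{nd}}\sum_j\|W_{ij}\|^2\lesssim b_n .
\]
Hence $\|W_i^\top G\|\lesssim b_n$ for all $i$.

{\bf The main term of $\Psi$.} Fix a unit vector $v$ and condition on $(y_i)_{i\in\cI}$ satisfying the last bound in \eqref{eq:events}. Put $T_i=\skw(y_iv^\top)$ and $F_j=\sum_{i\in\cI}W_{ji}T_i$. The terms of $\Psi$ with $i\in\cI$ and $j\in\cJ$ add up to $\sum_{j\in\cJ}\lag F_j,G_j\rag$. These summands are conditionally independent. Moreover,
\[
\frac{(d-1)n}8\le\sum_{i\in\cI}\|T_i\|_F^2=\frac12\sum_{i\in\cI}\big(\|y_i\|^2-(y_i^\top v)^2\big)\le nd .
\]

For a standard Gaussian $d\times d$ matrix $W_0$ and fixed matrices $T,N$, a direct computation gives $\E\lag W_0T,\skw(W_0N)\rag=\frac{d-1}2\lag T,N\rag$. Since $\lag T_i,vy_i^\top\rag=-\|T_i\|_F^2$, we obtain
\[
\E\lag F_j,\Theta_j\rag=-\frac{d-1}{2\sqrt{nd}}\sum_{i\in\cI}\|T_i\|_F^2\le-\frac{\sqrt n\,d^{3/2}}{64},\qquad\E\|F_j\|_F^2\le nd^2 .
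\]
The matrix $\sum_{i\in\cI}W_{ji}vy_i^\top$ has the law of $W_0(\sum_{i\in\cI}y_iy_i^\top)^{1/2}$. Hence $\E\|\Theta_j\|^6\lesssim1$.

The pair $(F_j,\Theta_j)$ has the same law as its negative, so $\E\lag F_j,G_j\rag=\E\lag F_j,\sinh(\tau\Theta_j)\rag$. Since $\Theta_j$ is skew-symmetric,
\[
\|\sinh(\tau\Theta_j)-\tau\Theta_j\|_F\le\sqrt d\,\tau^3\|\Theta_j\|^3 .
\]
By Cauchy--Schwarz, for small $\tau$,
\[
\E\lag F_j,G_j\rag\le\Big(-\frac\tau{64}+C\tau^3\Big)\sqrt n\,d^{3/2}\le-\frac\tau{100}\sqrt n\,d^{3/2} .
\]
Finally, $|\lag F_j,G_j\rag|\le\sqrt d\,\|F_j\|_F$ has subgaussian norm $O(\sqrt n\,d^{3/2})$. By Hoeffding's inequality, the main term is at most $-\frac\tau{400}(nd)^{3/2}$, except with probability $2e^{-cn}$.

{\bf The other terms.} The terms with $j=1$ have total size at most $\sum_i\|W_{i1}\|^2\lesssim nd$. Two groups remain. Let $W^\circ$ be $W$ without its first block row and column.
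\begin{itemize}
\item The terms with $i,j\in\cI$ form a linear function of $(y_i)_{i\in\cI}$. Its coefficients depend only on $W^\circ$.
\item The terms with $i\in\cJ$ and $j\ge2$ form a linear function of $(y_i)_{i\in\cJ}$. Its coefficients depend only on $W^\circ$ and $(y_i)_{i\in\cI}$.
\end{itemize}
Given its coefficients, each sum is a centered Gaussian with variance at most $\|W^\circ\|^2nd$. When $\|W^\circ\|\le3\sqrt{nd}$, each exceeds $\frac\tau{2000}(nd)^{3/2}$ with probability at most $e^{-cnd}$. A union bound over the net completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
Assume \eqref{eq:events} and the conclusion of Lemma~\ref{lem:steer}. Every incoherent signal satisfies
\[
\eta\lesssim\sigma b_n/n,\qquad\theta\lesssim\sigma^2d^{3/2}/\sqrt n .
\]
Part (a) therefore follows from Theorem~\ref{thm:below}, or from \eqref{eq:ling}.

For (b), the upper bound on $\sigma$ makes $\eta$ as small as we wish. Let $A(v)=ZZ^\top+\Delta(v)$ be the data for the signal $G(v)$ after conjugation, so that $\Delta_{ij}=\sigma G_i^\top W_{ij}G_j$. Let $a(v)$ be the first column of $A(v)$ with its first block set to zero. Define
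\[
\varphi(v,X)=\frac1nZ^\top Xa(v)\in\RR^d .
\]

{\bf Step one: $\varphi$ points inward on the sphere.} Let $X=SS^\top$ maximize (SDP) for $A(v)$, with $p=nd$. Then $S$ is an SOCP, and $a^\top S=e_1^\top(\Lambda_{11}-I_d)S_1$. For $\|v\|=1$, Proposition~\ref{prop:expand} gives
\[
v^\top\varphi(v,X)=e_1^\top(\Lambda_{11}-I_d)S_1Q^\top\Sigma v\le Cn+e_1^\top\Delta_1^\top\Omega v+C\eta L\ell .
\]
Here $e_1^\top\Delta_1^\top\Omega v=\sigma^2\Psi(v)/n$ and $L\ell\le9\sigma^2d^{3/2}\sqrt n$. Hence
\[
v^\top\varphi(v,X)\le Cn-(c_2-9C\eta)\,\sigma^2d^{3/2}\sqrt n .
\]
This is negative throughout the range in (b), for suitable constants in the theorem.

{\bf Step two: a zero of $\varphi$.} Let $\mathcal F$ be the feasible set of (SDP), let $\mathcal X(v)$ be its set of maximizers for $A(v)$, and let $\pi$ be the projection onto $\mathcal B$. Consider the set-valued map
\[
(v,X)\longmapsto\{\pi(v+\varphi(v,X))\}\times\mathcal X(v)
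\]
on the compact convex set $\mathcal B\times\mathcal F$. It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(v,X)$.

If $\|v\|=1$, then $\varphi(v,X)$ would be a nonnegative multiple of $v$, contrary to step one. So $v$ is interior, $X\in\mathcal X(v)$, and $\varphi(v,X)=0$.

{\bf Step three: this maximizer has rank greater than $d$.} Suppose instead that $X=RR^\top$ with $R\in O(d)^n$, and take $S=[R,0]$. By Proposition~\ref{prop:expand}, $Z^\top R$ is invertible. So $\varphi=0$ forces $a^\top R=0$, and hence $e_1^\top(\Lambda_{11}-I_d)=0$.

The first diagonal entry of $\Lambda-A$ is therefore zero. By Lemma~\ref{lem:basic}(b) this matrix is positive semidefinite, so its first column vanishes. Thus $a=0$. But
\[
a^\top Ze_1=n-1+e_1^\top\Delta_1^\top Ze_1\ge n-1-\eta n>0,
\]
a contradiction. Undoing the conjugation preserves rank, so $G(v)$ is the required signal.
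\end{proof}

\end{document}
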